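\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}_{KL}}
\newcommand{\San}{\Sigma_{\mathrm{an}}}
\newcommand{\Siso}{\Sigma_{\mathrm{iso}}}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}

\begin{document}
\title{PAC Privacy without Eigenvalue Gaps:\\ A Short Proof of Automatic Noise Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the automatic noise determination theorem of Xiao and Devadas for Probably Approximately Correct (PAC) Privacy. The theorem says that Gaussian noise computed from finitely many simulations of a black-box mechanism meets a prescribed mutual information budget with high confidence. The original proof tracks the eigenvectors of the empirical covariance. We replace that analysis by one comparison in the positive semidefinite order, and we need no matrix concentration theorem. The conclusion is also stronger. The number of simulations is explicit and independent of the dimension, and anisotropic noise is valid without an eigenvalue gap, which answers a question left open by Xiao and Devadas. We also show that the constant in their sampling condition has to depend on the output radius.
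\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose a secret $X$ is processed by a mechanism $\M$, and $\M(X)+\bm B$ is published for some noise $\bm B$. How much noise is enough if we can run $\M$ but cannot analyze it? PAC Privacy, due to Xiao and Devadas \cite{XD}, answers in three steps. The advantage of any adversary is bounded by mutual information \cite[Theorem 1]{XD}. Under Gaussian noise, mutual information is bounded in terms of the covariance $\Sigma$ of $\M(X)$ \cite[Theorem 3]{XD}. Finally, $\Sigma$ can be replaced by an estimate $\hat\Sigma$ obtained from simulations \cite[Theorem 4]{XD}.

The first two steps are versions of classical inequalities. The third is what makes the framework automatic, and it is the main theorem that we reprove. Its original proof \cite[Appendix D]{XD} has two difficult parts.

\begin{enumerate}[label=(\alph*)]
\item \textbf{Eigenvectors are Unstable}: The noise is aligned with the eigenvectors of $\hat\Sigma$, while the leakage depends on $\Sigma$. The proof compares the two eigenbases using Weyl's theorem and an eigenvector perturbation lemma, and then balances four auxiliary constants in a double sum. This requires separated eigenvalues. When they are not separated, the algorithm falls back on isotropic noise.
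\item \textbf{Estimation is High-Dimensional}: The error $\hat\Sigma-\Sigma$ is controlled by two imported results on sub-Gaussian vectors, each of which brings in the dimension $d$.
\end{enumerate}

Neither part is needed. The idea can be put in one sentence:

{\em The leakage bound is increasing in $\Sigma$, so noise calibrated to any matrix that dominates $\Sigma$ is safe, whatever the eigenvectors of that matrix are.}

The matrix $\hat\Sigma+c\bm I$ dominates $\Sigma$ with high probability, and this follows by averaging bounded vectors. We obtain the following.

\begin{enumerate}
\item \textbf{An Elementary Proof}: The main theorem is derived from the nonnegativity of KL-divergence, convexity and Markov's inequality. The one concentration bound that we use is proved in a few lines. Part (a) is replaced by the two lines (\ref{eq:order}) and (\ref{eq:an}).
\item \textbf{No Eigenvalue Gap}: The anisotropic noise is valid for every spectrum, so the gap test and the fallback can be deleted. This settles the question at the end of \cite[Section 4.1]{XD}.
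\item \textbf{Explicit Simulation Complexity}: For outputs of norm at most $r$, confidence $1-\gamma$ is reached after $81r^4\log(4/\gamma)/c^2$ simulations, in any dimension.
\end{enumerate}

\noindent\textbf{Paper Organization}: Section \ref{sec:pac} fixes the definitions. Section \ref{sec:foundation} gives the first two steps, so that the whole chain from simulation to inference hardness is proved here. Section \ref{sec:auto} states the main theorem and compares it with the original statement. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes. The main theorem relies only on Appendices \ref{app:gauss} and \ref{app:main}.

\section{PAC Privacy and Notation}
\label{sec:pac}
The secret $X$ has a known distribution $\mathsf D$. An adversary sees the release and returns a guess $\tilde X$. The guess succeeds if $\rho(\tilde X,X)=1$, for a given criterion $\rho$.

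\begin{Def}[Failure Rates \cite{XD}]
The prior failure rate is $\delta^\rho_o=\inf_{\tilde x}\Pr(\rho(\tilde x,X)\neq1)$, where $\tilde x$ ranges over fixed guesses. The posterior failure rate $\delta$ is the infimum of $\Pr(\rho(\tilde X,X)\ne1)$ over all adversaries. In particular, $\delta\le\delta^\rho_o$.
\end{Def}

\begin{Def}[Posterior Advantage \cite{XD}]
For convex $f$ with $f(1)=0$, let $\mathcal D_f(\mathsf P\|\mathsf Q)=\E_{\mathsf Q}[f(d\mathsf P/d\mathsf Q)]$, with the usual limiting conventions where a density vanishes. The posterior advantage is $\Delta_f\delta=\mathcal D_f(\bm 1_\delta\|\bm 1_{\delta_o^\rho})$, where $\bm 1_p$ is the Bernoulli distribution with parameter $p$.
\end{Def}

The choice $f(t)=t\log t$ gives $\KL$, and $\MI(X;Z)=\KL(\mathsf P_{X,Z}\|\mathsf P_X\otimes\mathsf P_Z)$. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm, which is the Euclidean norm on matrices. For symmetric matrices, $C\preceq C'$ means that $C'-C$ is positive semidefinite. If also $A\succeq0$, then $\Tr\big(A^{1/2}(C'-C)A^{1/2}\big)\ge0$. Thus
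\begin{equation}
\label{eq:mono}
C\preceq C',\quad A\succeq 0\qquad\Longrightarrow\qquad\Tr(CA)\le\Tr(C'A).
\end{equation}

\section{From Inference Hardness to Covariance}
\label{sec:foundation}
The two results in this section are Theorems 1 and 3 of \cite{XD}. Both have classical roots, which we describe in Section \ref{sec:related}.

\begin{Thm}
\label{thm:fano}
For every possibly randomized mechanism $\M$, every criterion $\rho$ and every $f$,
$$\Delta_f\delta\le\inf_{\mathsf P_W}\mathcal D_f\big(\mathsf P_{X,\M(X)}\,\|\,\mathsf P_X\otimes\mathsf P_W\big),$$
where $\mathsf P_W$ ranges over distributions on the output space. In particular, $\Delta_{KL}\delta\le\MI(X;\M(X))$.
\end{Thm}
\begin{proof}
See Appendix \ref{app:fano}.
\end{proof}

It therefore suffices to control mutual information. From now on $\M$ is deterministic, and $Y=\M(X)\in\mathbb R^d$ has mean $\mu$ and covariance $\Sigma$, with eigenvalues $\lambda_1,\ldots,\lambda_d$. The noise $\bm B\sim\mathcal N(0,\Sigma_{\bm B})$ is independent of $X$.

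\begin{Thm}
\label{thm:gauss}
For every positive definite $\Sigma_{\bm B}$,
\begin{align}
\MI(X;Y+\bm B)&\le\tfrac12\Tr\big(\Sigma\,\Sigma_{\bm B}^{-1}\big),\label{eq:trace}\\
\MI(X;Y+\bm B)&\le\tfrac12\log\det\big(\bm I+\Sigma\,\Sigma_{\bm B}^{-1}\big).\label{eq:logdet}
\end{align}
Moreover, for every $v>0$ there is a Gaussian noise with $\E\|\bm B\|^2=(\sum_j\sqrt{\lambda_j})^2/(2v)$ and $\MI(X;Y+\bm B)\le v$.
\end{Thm}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

The noise in the last claim has covariance $\Tr(\Sigma^{1/2})\,\Sigma^{1/2}/(2v)$. It remains to imitate this noise when $\Sigma$ is unknown.

\section{Automatic Control without Eigenvalue Gaps}
\label{sec:auto}
\subsection{The Main Theorem}
Algorithm \ref{alg} is Algorithm 1 of \cite{XD} in matrix notation. To see this, let $\hat\lambda_j$ be the eigenvalues of $\hat\Sigma$. Then $\San^{-1}$ has the same eigenvectors as $\hat\Sigma$, and its eigenvalues are
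$$\frac{2v}{\sqrt{\hat\lambda_j+10cv/\beta}\;\sum_l\sqrt{\hat\lambda_l+10cv/\beta}},$$
exactly as prescribed there. The original algorithm returns $\San$ when each eigenvalue above $c$ is more than $r\sqrt{dc}+2c$ away from the other eigenvalues, and returns $\Siso$ otherwise. We leave this choice free, because our guarantee covers both matrices at once.

\begin{algorithm}[ht]
\caption{Noise Determination by Simulation (Xiao and Devadas)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Mechanism $\M$, distribution $\mathsf D$, number of simulations $m$, and parameters $c,v,\beta>0$.
\STATE Evaluate $\M$ on $m$ independent draws from $\mathsf D$ to obtain $y_1,\ldots,y_m$.
\STATE Set $\hat\mu=\frac1m\sum_k y_k$ and $\hat\Sigma=\frac1m\sum_k(y_k-\hat\mu)(y_k-\hat\mu)^T$.
\STATE Set $s=10cv/\beta$ and $R=(\hat\Sigma+s\bm I)^{1/2}$.
\STATE \textbf{Output:} One of $\displaystyle\San=\frac{\Tr R}{2v}\,R$ and $\displaystyle\Siso=\frac{\Tr(\hat\Sigma+c\bm I)}{2v}\,\bm I$.
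\end{algorithmic}
\end{algorithm}

As in \cite{XD}, confidence refers to the randomness of the simulations. Mutual information is computed with their outcome fixed, for a fresh secret $X\sim\mathsf D$.

\begin{Thm}
\label{thm:main}
Suppose that $\|\M(X)\|\le r$ always holds. Let $c,v,\beta>0$ and $\gamma\in(0,1)$, with
\begin{equation}
\label{eq:ours}
c\ge9r^2\sqrt{\frac{\log(4/\gamma)}{m}}.
\end{equation}
Then, with probability at least $1-\gamma$, both of the following bounds hold:
$$\MI(X;\M(X)+\bm B)\le\begin{cases}\max\{v,\beta/10\}&\text{for }\Sigma_{\bm B}=\San,\\ v&\text{for }\Sigma_{\bm B}=\Siso.\end{cases}$$
In particular, $\MI(X;\M(X)+\bm B)\le v+\beta$ with confidence $1-\gamma$, however the output of Algorithm \ref{alg} is chosen.
\end{Thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The mechanism of the proof is clearest when $\beta=10v$, so that $R^2=\hat\Sigma+c\bm I$. With high probability $\Sigma\preceq R^2$, and then $\Tr(\Sigma R^{-1})\le\Tr(R^2R^{-1})=\Tr R$. The factor $\Tr R$ in $\San$ cancels this bound, and (\ref{eq:trace}) gives leakage at most $v$. At no point are the eigenvectors of $\hat\Sigma$ compared with those of $\Sigma$. The same choice of $\beta$ shows that the fallback is never useful.

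\begin{Cor}
\label{cor}
Under the assumptions of Theorem \ref{thm:main}, take $\beta=10v$ and always output $\San$. With probability at least $1-\gamma$, we have $\MI(X;\M(X)+\bm B)\le v$ and
$$\E\|\bm B\|^2\le\min\Big\{\frac1{2v}\Big(\sum_{j=1}^d\sqrt{\lambda_j+2c}\Big)^2,\ \Tr\Siso\Big\}.$$
\end{Cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

As $c\to0$, the first term tends to the noise level of Theorem \ref{thm:gauss}, whether or not $\Sigma$ has repeated eigenvalues.

\subsection{Comparison with the Original Sampling Condition}
Write $L=\log(4/\gamma)$. Theorem 4 of \cite{XD} takes the radius $r$ to be a constant. It asserts the bound $v+\beta$, with confidence $1-\gamma$, under the condition
\begin{equation}
\label{eq:theirs}
c\ge\kappa r\Big(\max\Big\{\sqrt{\frac{d+L}{m}},\frac{d+L}{m}\Big\}+\sqrt{\frac{dL}{m}}\Big)
\end{equation}
for a universal constant $\kappa$. The last term alone shows that (\ref{eq:theirs}) implies (\ref{eq:ours}) whenever $\kappa\ge9r/\sqrt d$. Theorem \ref{thm:main} therefore gives the original statement for every constant $r$, with $\kappa=9r$, uniformly in $d,m,\gamma,v,\beta,\M$ and $\mathsf D$. The absolute constant $\kappa=9$ works whenever $r\le\sqrt d$, which covers outputs in the unit ball or in $[-1,1]^d$.

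Some dependence on $r$ is unavoidable. The parameter $c$ is a variance and scales as $r^2$, while the right side of (\ref{eq:theirs}) scales as $r$. The next example shows that the statement is false if a single $\kappa$ has to serve for all $r$.

\begin{Ex}[Dependence on the Radius]
Fix any $\kappa$ and $m$, and let $d=1$, $\gamma=1/4$ and $p=1/(2m)$. Let $X\sim\bm 1_p$ and $\M(X)=rX$. Put $v=\beta=h(p)/4$, where $h$ is the binary entropy. Choose $c$ with equality in $(\ref{eq:theirs})$, so that $c=Kr$ with $K$ independent of $r$.

With probability $(1-p)^m\ge1/2$, all simulations return $0$. Either output of Algorithm \ref{alg} then has variance at most $5c/v$. By Chebyshev's inequality, thresholding the release at $r/2$ recovers $X$ with error probability $e\le20K/(vr)$. By Fano's inequality, $\MI(X;\M(X)+\bm B)\ge h(p)-h(e)$, which tends to $2(v+\beta)$ as $r\to\infty$. For large $r$, the budget $v+\beta$ is thus exceeded with probability at least $1/2>\gamma$.
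\end{Ex}

\section{Related Works}
\label{sec:related}
\noindent\textbf{Noise Determination}: The closest work is \cite{XD}, to which the algorithm and the theorem are due. Its proof also passes through the trace bound (\ref{eq:trace}) and the event that $\hat\Sigma$ is within $c$ of $\Sigma$. Our contribution is the direct passage from that event to the conclusion, and the removal of the gap assumption that comes with it.

Sridhar, Xiao and Devadas \cite{SXD} give a more efficient algorithm based on directional variances, with convergence of the empirical variances as a practical stopping criterion. Zhu, Sridhar and Devadas \cite{ZSD} work with the exact covariance, for which no gap is needed, and refer to \cite{XD} for the sampling complexity. Zhang and Vorobeychik \cite{ZV} study the slack in (\ref{eq:logdet}) and restate the algorithm with its gap test. We know of no other proof of the finite-sample theorem, although we have not compared with the full text of Xiao's thesis \cite{Xiao}.

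\medskip\noindent\textbf{Information Inequalities}: Theorem \ref{thm:fano} appears earlier as a Bayes risk bound of Chen, Guntuboyina and Zhang \cite[Theorem 3.2]{CGZ}. Their proof and that of \cite{XD} combine data processing with a monotonicity lemma for Bernoulli divergences. Appendix \ref{app:fano} is a small variation that absorbs this lemma into the data processing step. Appendix \ref{app:gauss} is the standard variational bound on mutual information \cite{PW} with a Gaussian reference distribution.

\medskip\noindent\textbf{Covariance Estimation}: Lemma \ref{lem} is a special case of an inequality of Pinelis \cite{Pin}, and the use of $\cosh$ to prove such bounds is found there and in \cite{KS}. We include a proof to show that it conceals no difficulty. Dimension-free Frobenius bounds for the covariance of bounded vectors are due to Shawe-Taylor and Cristianini \cite{SC}. Confidence regions for a covariance in the semidefinite order are familiar from robust optimization \cite{DY}. Trace computations with a regularized square root such as $R$ appear in the analysis of full-matrix AdaGrad \cite{DHS}.

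\section{Conclusions and Prospects}
\label{sec:conclusion}
To certify anisotropic noise, a simulation only has to produce an upper bound on the covariance. This shortens the proof of automatic noise determination and removes its eigenvalue gap assumption. We close with two questions.

\medskip\noindent\textbf{Cost of Regularization}: The simulation count (\ref{eq:ours}) does not involve $d$, but the noise bound in Corollary \ref{cor} pays $\sqrt{2c}$ for each direction in which the output is constant. How many simulations are necessary to come within a constant factor of the noise in Theorem \ref{thm:gauss}?

\medskip\noindent\textbf{Randomized Mechanisms}: We have not revisited the results of \cite{XD} on randomized mechanisms and composition, which use isotropic noise and scalar estimates. Does the order argument give an anisotropic version of them that still benefits from the internal randomness of the mechanism?

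\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Theorem \ref{thm:fano}}
\label{app:fano}
We use the data processing inequality \cite{PW}: applying the same randomized map to $\mathsf P$ and $\mathsf Q$ does not increase $\mathcal D_f(\mathsf P\|\mathsf Q)$. Take $\mathsf P=\mathsf P_{X,\M(X)}$ and $\mathsf Q=\mathsf P_X\otimes\mathsf P_W$, and fix an adversary with failure probability $p\le\delta_o^\rho$.

Given a pair $(x,w)$, run the adversary on $w$ and record whether it fails against $x$. This bit has mean $p$ under $\mathsf P$. Under $\mathsf Q$ the guess is independent of $X$, so the bit has some mean $q\ge\delta_o^\rho$. Choose $t\in[0,1]$ with $tq+(1-t)p=\delta_o^\rho$. Keep the bit with probability $t$, and otherwise replace it by a fresh draw from $\bm 1_p$. The result has law $\bm 1_p$ under $\mathsf P$ and law $\bm 1_{\delta_o^\rho}$ under $\mathsf Q$. Hence
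$$\mathcal D_f(\bm 1_p\|\bm 1_{\delta_o^\rho})\le\mathcal D_f(\mathsf P\|\mathsf Q).$$
If $\delta<\delta_o^\rho$, let $p$ tend to $\delta$ and use the lower semicontinuity of the left side. If $\delta=\delta_o^\rho$, the advantage is zero. The KL statement is the case $\mathsf P_W=\mathsf P_{\M(X)}$. \qed

\section{Proof of Theorem \ref{thm:gauss}}
\label{app:gauss}
Let $Z=Y+\bm B$, and let $\mathsf Q=\mathcal N(\mu,C)$ for a positive definite $C$. Splitting the log-likelihood ratio gives $\E\,\KL(\mathsf P_{Z|X}\|\mathsf Q)=\MI(X;Z)+\KL(\mathsf P_Z\|\mathsf Q)$, and the last term is nonnegative. Since $\mathsf P_{Z|X}=\mathcal N(Y,\Sigma_{\bm B})$, the formula for the divergence between two Gaussians yields
$$\MI(X;Z)\le\E\,\KL\big(\mathcal N(Y,\Sigma_{\bm B})\,\|\,\mathcal N(\mu,C)\big)=\frac12\Big(\Tr\big((\Sigma+\Sigma_{\bm B})C^{-1}\big)-d+\log\det\big(C\Sigma_{\bm B}^{-1}\big)\Big).$$
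The choice $C=\Sigma_{\bm B}$ gives (\ref{eq:trace}), and $C=\Sigma+\Sigma_{\bm B}$ gives (\ref{eq:logdet}).

For the last claim, take $\Sigma_{\bm B}=\Tr(\Sigma^{1/2})\,\Sigma^{1/2}/(2v)$. Its trace is $(\sum_j\sqrt{\lambda_j})^2/(2v)$, and the right side of (\ref{eq:trace}) equals $v$. If $\Sigma$ is singular, apply this within its range, which contains $Y-\mu$ almost surely. If $\Sigma=0$, nothing leaks. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
We first prove Hoeffding's inequality for vectors.

\begin{Lem}[\cite{Pin}]
\label{lem}
Let $Z_1,\ldots,Z_m$ be independent mean-zero vectors in a Euclidean space, with $\|Z_k\|\le b$. For every $\epsilon>0$,
$$\Pr\Big(\Big\|\frac1m\sum_kZ_k\Big\|>b\epsilon\Big)\le2e^{-m\epsilon^2/2}.$$
\end{Lem}
\begin{proof}
Rescale so that $b=1$. The function $\phi(t)=\cosh(\epsilon\sqrt t)$ is a power series in $t$ with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Fix a vector $x$ of norm $a$. Then $\|x+Z_k\|^2\le U:=a^2+1+2\langle x,Z_k\rangle$. The variable $U$ lies in $[(a-1)^2,(a+1)^2]$, and its mean is the midpoint of this interval. Bounding $\phi$ by its chord gives
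$$\E\cosh(\epsilon\|x+Z_k\|)\le\E\,\phi(U)\le\frac{\cosh(\epsilon(a-1))+\cosh(\epsilon(a+1))}{2}=\cosh(\epsilon a)\cosh\epsilon.$$
Adding the $Z_k$ one at a time, we get $\E\cosh(\epsilon\|\sum_kZ_k\|)\le(\cosh\epsilon)^m\le e^{m\epsilon^2/2}$. If $\|\sum_kZ_k\|>m\epsilon$, then $\cosh(\epsilon\|\sum_kZ_k\|)\ge\frac12e^{m\epsilon^2}$. Markov's inequality finishes the proof.
\end{proof}

\noindent\textbf{Covariance}: Let $S=\E[YY^T]$ and $\hat S=\frac1m\sum_ky_ky_k^T$, so that $\Sigma=S-\mu\mu^T$ and $\hat\Sigma=\hat S-\hat\mu\hat\mu^T$. We have $\|y_k-\mu\|\le2r$ and $\|y_ky_k^T-S\|_F\le2r^2$. Apply Lemma \ref{lem} to each of these two sequences with $\epsilon=\sqrt{2\log(4/\gamma)/m}$. With probability at least $1-\gamma$,
$$\|\hat\mu-\mu\|\le2r\epsilon\qquad\text{and}\qquad\|\hat S-S\|_F\le2r^2\epsilon.$$
Assume this from now on. Since $\|\hat\mu+\mu\|\le2r$, every unit vector $u$ satisfies
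\begin{equation}
\label{eq:event}
|u^T(\Sigma-\hat\Sigma)u|=\big|u^T(S-\hat S)u+\langle u,\hat\mu-\mu\rangle\langle u,\hat\mu+\mu\rangle\big|\le6r^2\epsilon\le c,
\end{equation}
where the last step uses (\ref{eq:ours}) and $6\sqrt2<9$.

\medskip\noindent\textbf{Leakage}: Put $\alpha=\max\{1,c/s\}=\max\{1,\beta/(10v)\}$. By (\ref{eq:event}) and $\hat\Sigma\succeq0$,
\begin{equation}
\label{eq:order}
\Sigma\preceq\hat\Sigma+c\bm I\preceq\alpha(\hat\Sigma+s\bm I)=\alpha R^2.
\end{equation}
Now apply (\ref{eq:trace}) and then (\ref{eq:mono}). For $\Sigma_{\bm B}=\San$,
\begin{equation}
\label{eq:an}
\MI(X;Y+\bm B)\le v\,\frac{\Tr(\Sigma R^{-1})}{\Tr R}\le v\,\frac{\Tr(\alpha R^2R^{-1})}{\Tr R}=\alpha v=\max\{v,\beta/10\}.
\end{equation}
For $\Sigma_{\bm B}=\Siso$, the same two steps give $\MI(X;Y+\bm B)\le v\,\Tr\Sigma/\Tr(\hat\Sigma+c\bm I)\le v$. \qed

\section{Proof of Corollary \ref{cor}}
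\label{app:cor}
Here $s=c$ and $\E\|\bm B\|^2=(\Tr R)^2/(2v)$. We work on the event of Appendix \ref{app:main}, where (\ref{eq:an}) bounds the leakage by $v$. By (\ref{eq:event}), $R^2\preceq\Sigma+2c\bm I$. For an orthonormal eigenbasis $u_1,\ldots,u_d$ of $\Sigma$,
$$\Tr R=\sum_ju_j^TRu_j\le\sum_j\|Ru_j\|=\sum_j\sqrt{u_j^TR^2u_j}\le\sum_j\sqrt{\lambda_j+2c}.$$
This is the first bound. The second follows from the Cauchy--Schwarz inequality $(\Tr R)^2\le d\,\Tr(R^2)=2v\,\Tr\Siso$. \qed

\end{document}
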